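# Approximating Adjusted Shapley Values over Sequences of Business Rule Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corea, Thimm and Delfmann rank business rules by summing adjusted Shapley inconsistency values over a sequence of cases. We study how fast this can be done approximately. We assume that the facts of each case are consistent, and that the inconsistency measure satisfies basic postulates and is computable in polynomial time. Up to polynomial factors, each rule's share of the blame can then be estimated within $\varepsilon$ in randomised time $\sqrt2^{\,1/\varepsilon}$, and the rules can be ranked with tolerance $\varepsilon$ in time $2^{1/\varepsilon}$. The base $\sqrt2$ can be lowered *if and only if* satisfiability of circuits with $v$ inputs has a randomised $(2-\delta)^v\cdot\mathrm{poly}$ algorithm for some $\delta>0$. The base $2$ cannot be lowered, even for naming one nearly most culpable rule, unless such an algorithm exists for circuits with $v^{4/3}$ gates.

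## 1 Introduction

A company typically evaluates one set of business rules against the facts of many cases. When some cases lead to contradictions, modellers need to know which rules to revise. Consider the rules

$$
\begin{aligned}
r_1&: \mathit{overdue}\to\neg\mathit{solvent}, & r_2&:\mathit{solvent}\to\mathit{loan},\\
r_3&: \neg\mathit{solvent},\mathit{loan}\to\neg\mathit{active}, & r_4&:\mathit{employed}\to\mathit{loan}.
\end{aligned}
$$

In a case with the facts *overdue*, *solvent* and *active*, the rule $r_3$ fires and contradicts a fact. Still, $r_3$ is *free*, i.e., it belongs to no minimal inconsistent subset, because it fires only through an earlier contradiction. In a second case with the additional fact *employed*, both $r_3$ and $r_4$ cease to be free.

Corea, Thimm and Delfmann [4] assess such sequences by summing culpability values over the cases. Their general construction uses the *adjusted* Shapley value [3]. As facts are not negotiable, this value passes the payoff of the facts in each coalition to the non-free rules of that coalition, in equal parts. They show that recognising non-free rules is NP-complete and leave faster algorithms to future work. For an audit, approximate answers would suffice, so two questions arise:

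1. How fast can each rule's share of the blame be estimated within $\varepsilon$?
2. How fast can one find a rule whose share is within $\varepsilon$ of the largest?

For the ordinary Shapley value of a monotone, efficiently computable measure, sampling random orders solves both tasks in time polynomial in the input and $1/\varepsilon$ [8]; see [2,7] for ontologies and databases. For the adjusted value, evaluating even one sample is NP-hard.

For consistent facts and admissible, polynomial-time measures (Section 2), our contribution is as follows. We give approximation schemes with exponential factors $\sqrt2^{\,1/\varepsilon}$ and $2^{1/\varepsilon}$ (Section 3). We then show that the optimal exponent for question 1 is exactly half that of circuit satisfiability. The optimal exponent for question 2 lies between the satisfiability exponents of small and of general circuits (Section 4). These relations are proved by reductions and need no complexity hypothesis. We conclude in Section 5. All proofs are in Appendix A.

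## 2 Preliminaries

**Business Rule Bases.** A rule base $B$ is a finite set of elements $l_1,\dots,l_m\to l_0$ over literals. Such an element *produces* its head $l_0$. It is a *fact* if $m=0$ and a *rule* otherwise. We write $\mathcal F(B)$ and $\mathcal R(B)$ for the facts and the rules. The base is *inconsistent* if the least set of literals closed under it contains a complementary pair. Let $\mathsf{MI}(B)$ be the set of minimal inconsistent subsets. Let $W(B)$ be the set of *non-free rules*, i.e., the rules that occur in one of these subsets. Facts are not included in $W(B)$.

A sequence of cases is a tuple $\mathcal M=(B_1,\dots,B_N)$ with $B_i=F_i\cup R$ for a shared rule set $R$. Let $n$ be the largest encoding length of a $B_i$, and let $K=\max_i|W(B_i)|$. **Throughout, every fact set is consistent.** Without this assumption the adjusted value need not distribute the blame, as $\{a,\neg a\}$ shows.

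**Culpability Measures.** The baseline measures of [4] are

$$m^\Sigma_{\mathcal C_D}(\mathcal M,r)=|\{i: r\in W(B_i)\}|,\qquad m^\Sigma_{\mathcal C_\#}(\mathcal M,r)=\sum_i|\{M\in\mathsf{MI}(B_i):r\in M\}|.$$

An inconsistency measure $\mathcal I$ with finite non-negative values is *admissible* if it is zero exactly on consistent bases, monotone under inclusion, and invariant under renaming atoms. It is *polynomial-time* if its values are rational and computable in polynomial time. The drastic measure, which is $1$ on all inconsistent bases, has both properties. So does the number of atoms derivable with both signs.

Put $u_X(r)=1/|W(X)|$ if $r\in W(X)$, and $u_X(r)=0$ otherwise. Put $\Delta_\alpha(X)=\mathcal I(X)-\mathcal I(X\setminus\{\alpha\})$.

**Definition 1 (Adjusted Shapley value [3,4], building on [6]).** For a rule $r\in B$,

$$S^*_r(B)=\sum_{\emptyset\ne X\subseteq B}\frac{(|X|-1)!\,(|B|-|X|)!}{|B|!}\Big(\Delta_r(X)+u_X(r)\sum_{f\in\mathcal F(X)}\Delta_f(X)\Big).$$

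If some case is inconsistent, the *share* of $r$ is $\sigma(r)=\sum_iS^*_r(B_i)\big/\sum_i\mathcal I(B_i)$.

The shares sum to one, which is the distribution postulate of [4]. Given such an $\mathcal M$ and a rational $\varepsilon\in(0,1]$, we consider three tasks.

- **Estimation:** return all shares with additive error at most $\varepsilon$.
- **Ranking:** order $R$ so that $\sigma(r)\ge\sigma(r')-\varepsilon$ whenever $r$ precedes $r'$.
- **Selection:** return a rule $r$ with $\sigma(r)\ge\max_{r'}\sigma(r')-\varepsilon$.

**Exponents.** Unless called deterministic, algorithms are randomised and correct with probability at least $2/3$. The *exponent* of a problem with respect to a parameter $p$ is the infimum of all $\gamma\geq0$ for which it can be solved in time $2^{\gamma p}$ times a polynomial in the input length.

Let $s$ be the exponent of satisfiability for Boolean circuits of fan-in two, with respect to the number $v$ of inputs. Let $s'$ be the same exponent for circuits with at most $v^{4/3}$ gates. Then $0\le s'\le s\le1$. The value $1$ means that exhaustive search has the optimal base.

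## 3 Algorithms for Sequences of Business Rule Cases

### 3.1 Baseline measures and non-free rules

We start with an elementary description of minimal inconsistent subsets.

**Definition 2 (Refutation).** A set $M$ is a *refutation with conflict atom $c$* if

1. its elements have distinct heads, and these heads include exactly one complementary pair, namely $c,\neg c$;
2. it can be ordered so that every body literal is produced by an earlier element;
3. every element is reachable from the producers of $c$ and $\neg c$ by repeatedly passing from an element to the producer of one of its body literals.

**Lemma 1.** *The minimal inconsistent sets are exactly the refutations. One can be extracted from any inconsistent base in polynomial time.*

Suppose that some non-free rules $U$ are known. We show that finding another takes only one guessed bit per rule of $U$, apart from polynomially many choices. The number of facts involved does not enter the exponent.

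Let $F=\mathcal F(B)$ and $U\subseteq\mathcal R(B)$. Let $A$ be the set of atoms $a$ such that both $a$ and $\neg a$ have a producer in $F\cup U$. For an atom $c$, a rule $\rho\in\mathcal R(B)\setminus U$ and a set $S\subseteq U$, obtain $B(c,\rho,S)$ from $B$ as follows. Ties are broken by a fixed order.

1. *Signs.* For each $a\in A\setminus\{c\}$, select one of $a,\neg a$. Prefer a head of a rule in $S$, then a fact, and otherwise select $a$. Delete all producers of the opposite literal.
2. *Pins.* Process a queue of literals, initially $c,\neg c$. If the next literal $l$ is the head of $\rho$, pin $\rho$ and stop. Otherwise pin a rule of $S$ with head $l$ or, if there is none, the fact $l$. Append those body literals of the pinned element that have not been queued before. Stop also if nothing can be pinned or the queue is empty. Finally, for each pinned element, delete all other producers of its head.

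**Proposition 1.** *If $W(B)\not\subseteq U$, then for some $c,\rho,S$ the base $B(c,\rho,S)$ is inconsistent and each of its minimal inconsistent subsets contains a rule outside $U$.*

**Example 1.** Take the second case of the introduction and $U=\{r_1\}$, so that $A=\{\mathit{solvent}\}$. For $c=\mathit{active}$, $\rho=r_3$ and $S=\{r_1\}$, the first step deletes the fact *solvent*. The only remaining refutation is $\{\mathit{overdue},\mathit{employed},\mathit{active},r_1,r_3,r_4\}$.

The idea of forcing a clause by deleting competing producers comes from Peñaloza and Sertkaya's enumeration of minimal Horn derivations [10]. Here a derivation must also avoid all other complementary pairs, and the point is that one set $S$ encodes both the signs and the pins. For general CNFs, Mencía et al. [9] compute unions of minimal unsatisfiable subsets. De Haan et al. [5] study a different parameter, the size of a single unsatisfiable subset.

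**Proposition 2.** *Let $\gamma>s$. Given $B$ and $k$, one can return $W(B)$ if $|W(B)|\le k$, and otherwise report that $|W(B)|>k$, in time $2^{\gamma\min(k,|W(B)|)}\mathrm{poly}(n)$. With $1$ in place of $\gamma$, this can be done deterministically.*

**Proposition 3.** *Both $m^\Sigma_{\mathcal C_D}$ and $m^\Sigma_{\mathcal C_\#}$ can be computed deterministically in time $N\,2^K\mathrm{poly}(n)$.*

### 3.2 Adjusted Shapley inconsistency values

Consider the following experiment. Choose a case $B_i$ with probability proportional to $\mathcal I(B_i)$, and order its elements uniformly at random. Choose a non-empty prefix $X$, with last element $\alpha$, with probability $\Delta_\alpha(X)/\mathcal I(B_i)$. Let $Y\in[0,1]^R$ be the unit vector of $\alpha$ if $\alpha$ is a rule, and let $Y=u_X$ if $\alpha$ is a fact.

**Lemma 2.** *For admissible $\mathcal I$, $Y$ is a probability vector and $\mathbb E[Y]=\sigma$.*

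If $W(X)$ is small, Proposition 2 computes $u_X$. If $W(X)$ is large, all entries of $u_X$ are small. This gives the approximation schemes.

**Proposition 4.** *Let $\mathcal I$ be admissible and polynomial-time, and let $\gamma>s$ or $\gamma=1$. Up to factors polynomial in the input length and $1/\varepsilon$, Estimation can be solved in time $2^{\gamma/(2\varepsilon)}$, and Ranking and Selection in time $2^{\gamma/\varepsilon}$.*

## 4 Complexity Analysis

### 4.1 Encoding computations as rule bases

The NP-hardness proof in [4] uses minimality to select one of two contradictory facts for each variable. We adapt this idea to consistent facts and keep an exact count of the non-free rules.

A *program* $Q$ has Boolean inputs $x_1,\dots,x_v$ and registers $z_1,\dots,z_t$ with finite ranges. Each register is given by a table as a function of some inputs and earlier registers. Every register except $z_t$ must be an argument of a later one, which can be ensured by discarding unused registers. The range of $z_t$ is $\{0,1,*\}$, and an assignment $x$ is *accepted* if $z_t(x)\ne *$.

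The base $B_Q$ has the facts $o,x_1,\dots,x_v$ and *padding facts* $d_1,\dots,d_P$. It uses an atom $[z_j=y]$ for each register $z_j$ and value $y$. Its rules are:

- a *guard* $g_i:\ d_1,\dots,d_P\to\neg x_i$ for each input;
- a *row rule* for each table row, whose body consists of $d_1,\dots,d_P$ and the literals $x_i$, $\neg x_i$ or $[z_j=y]$ describing the arguments, and whose head describes the result;
- the *output rules* $e_\beta:\ [z_t=\beta]\to\neg o$ for $\beta\in\{0,1\}$.

For accepted $x$, let $\mathrm{Run}(x)$ consist of the $t$ row rules used on $x$ and the rule $e_{z_t(x)}$.

**Lemma 3.** *Let $B$ consist of $B_Q$ and possibly further rules, each having a body literal that nothing in $B$ produces.*

*(a) The minimal inconsistent subsets are the $v$ sets $\{x_i,g_i,d_1,\dots,d_P\}$, together with sets whose non-guard rules form $\mathrm{Run}(x)$ for an accepted $x$. Every such run occurs. Hence*
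$$W(B)=\{g_1,\dots,g_v\}\cup\bigcup_{x\text{ accepted}}\mathrm{Run}(x).$$

*(b) If $\mathcal I$ is admissible and $P\ge(1-\eta)|B|$, then $|S_r^*(B)/\mathcal I(B)-u_B(r)|\le\eta$ for every rule $r$.*

The number of rules does not depend on $P$. So $P=\lceil(v+1+|\mathcal R(B)|)/\eta\rceil$ suffices in (b).

### 4.2 Lower bounds

An unsatisfiable circuit leaves only the $v$ guards to blame, however large the circuit is. A satisfiable one can dilute their shares almost to zero. Accuracy about $1/(2v)$ tells these situations apart.

**Theorem 1.** *For every admissible $\mathcal I$, the exponent of Estimation with respect to $1/\varepsilon$ is at least $s/2$, even for a single case. If $\mathcal I$ is also polynomial-time, it is exactly $s/2$. For no admissible $\mathcal I$ can Estimation be solved in time polynomial in the input length and $1/\varepsilon$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

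For Selection we use the sequence of cases. Each case has its own guards, while all cases share the output rules. Within a case, all non-free rules have nearly equal blame. In the sum, one output rule stands out and reveals a bit of a satisfying assignment.

**Theorem 2.** *For every admissible $\mathcal I$, the exponents of Selection and Ranking with respect to $1/\varepsilon$ are at least $s'$. If $\mathcal I$ is also polynomial-time, they are at most $s$.*

Thus, if $s'=1$, the optimal bases for admissible, polynomial-time measures are exactly $\sqrt2$ for Estimation and $2$ for Selection and Ranking.

The encoding also determines the exponent of the first baseline measure, and it limits what can be saved by sharing work between cases.

**Proposition 5.** *The exponent of computing $m^\Sigma_{\mathcal C_D}$ with respect to $K$ is $s$. If $s=1$, neither baseline measure can be computed in time $(N2^{\gamma K}+2^{CK})\,\mathrm{poly}(n)$ for any constants $0\le\gamma<1$ and $C\ge1$.*

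Finally, Proposition 4 needs its assumption that $\mathcal I$ is polynomial-time. The measure $\mathcal I_{\mathsf{MI}}(B)=|\mathsf{MI}(B)|$, used in the examples of [4], is admissible but behaves differently.

**Proposition 6.** *For $\mathcal I_{\mathsf{MI}}$, Estimation is NP-hard for every fixed $\varepsilon<1/2$.*

Table 1 collects the bounds.

| Task | Parameter | Time, up to polynomial factors | Optimal exponent |
|---|---|---|---|
| Computing $m^\Sigma_{\mathcal C_D}$ | $K$ | $2^K$ | $s$ |
| Estimation | $1/\varepsilon$ | $\sqrt2^{\,1/\varepsilon}$ | $s/2$ |
| Selection, Ranking | $1/\varepsilon$ | $2^{1/\varepsilon}$ | in $[s',s]$ |

**Table 1.** Results for consistent fact sets. The last two rows assume an admissible, polynomial-time measure.

## 5 Conclusion

Dividing the payoff of facts equally among non-free rules makes the adjusted Shapley value hard to sample. It also keeps the hardest samples from mattering much to any one rule. For consistent facts and admissible, polynomial-time measures, estimating shares has exactly half the exponent of circuit satisfiability. Lowering either exponent would lower the other.

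Two questions remain open. Our bounds for Selection meet only if $s'=s$. Also, the lower bounds use long rule bodies, so smaller bases may be possible when bodies are short.

## Appendix A: Proofs of Technical Results

Conditions (1)–(3) refer to Definition 2. In the reductions, $v$ is assumed to be sufficiently large.

**Proof of Lemma 1.** Run forward chaining on an inconsistent set, adding one new literal at a time and recording the element that produced it. Stop at the first complementary pair. The recorded elements reachable from this pair form a refutation. So every inconsistent set contains a refutation, which can be found in polynomial time. Refutations are inconsistent by (1) and (2). Hence every minimal inconsistent set is a refutation.

Conversely, let $M$ be a refutation with conflict atom $c$. An inconsistent subset of $M$ contains a refutation $M'$, whose conflict atom must be $c$. As producers in $M$ are unique, $M'$ contains those of $c$ and $\neg c$. By (2), it also contains the producer of every body literal of its elements. By (3), $M'=M$. ∎

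**Proof of Proposition 1.** Let $M\in\mathsf{MI}(B)$ contain a rule outside $U$, and let $c$ be its conflict atom. Explore $M$ from $c,\neg c$ with a queue, as in the second step, always following the producer in $M$. By (3), this meets a rule outside $U$. Let $\rho$ be the first such rule.

Start with $S=M\cap U$. Consider each literal $l\notin F$ over $A\setminus\{c\}$ whose producer in $M$ is a rule outside $U$. By the definition of $A$, some rule of $U$ has head $l$. Add one such rule to $S$. The rules of $S$ then have distinct heads, all of which are heads of $M$.

*The first step deletes nothing from $M$.* Let $l$ be a head of $M$ over $A\setminus\{c\}$. Its complement is not a head of $M$, and hence not a head of $S$. If $l$ is a head of $S$, it is therefore selected. Otherwise $l\in F$ by the construction of $S$. Since $F$ is consistent, $l$ is again selected.

*The second step deletes nothing from $M$.* We show inductively that it follows the exploration above. Each literal $l$ processed before the head of $\rho$ is produced in $M$ by an element of $F\cup U$. If this element is a rule, it is the only rule of $S$ with head $l$. If it is the fact $l$, no rule of $S$ has head $l$, because heads in $M$ are distinct and the added rules have heads outside $F$. Thus only elements of $M$ are pinned, the last being $\rho$. By (1), no competing producer belongs to $M$.

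So $B(c,\rho,S)$ contains $M$ and is inconsistent. Let $M'$ be any refutation in it, with conflict atom $a$. If $a\notin A$, one of the producers of $a,\neg a$ in $M'$ lies outside $F\cup U$, so it is a rule outside $U$. If $a\in A$, the first step forces $a=c$. Every pinned element is the only remaining producer of its head. By induction along the queue, using (2), all pinned elements belong to $M'$. In particular $\rho\in M'$. ∎

**Proof of Proposition 2.** Start with $U=\emptyset$. Call $(c,\rho,S)$ *successful* if $B(c,\rho,S)$ is inconsistent and the refutation extracted by Lemma 1 contains a rule outside $U$. Such a rule lies in $W(B)$. By Proposition 1, a successful triple exists if and only if $W(B)\not\subseteq U$.

While $|U|\le k$, search for a successful triple. If there is none, return $U$. Otherwise verify the triple and add one new rule to $U$. If $|U|$ reaches $k+1$, report this. Always $U\subseteq W(B)$, so every search has $|U|\le\min(k,|W(B)|)$, and there are at most $n+1$ searches.

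There are at most $n^2$ pairs $(c,\rho)$. For each pair, success is a polynomial-time predicate of $S$. Trying all $S$ gives the deterministic bound. Alternatively, express the predicate as a circuit of size $\mathrm{poly}(n)$ with $|U|$ inputs. By fixing inputs one at a time, a satisfying assignment can be found with at most $|U|+1$ satisfiability tests. Each takes time $2^{\gamma|U|}\mathrm{poly}(n)$, and repetition makes the total error probability small. ∎

**Proof of Proposition 3.** Compute each $W(B_i)$ by Proposition 2 with $k=|R|$. This gives $m^\Sigma_{\mathcal C_D}$.

A refutation is determined by its conflict atom $c$ and its set of rules $S\subseteq W(B_i)$. Indeed, its facts are those literals among $c$, $\neg c$ and the body literals of $S$ that $S$ does not produce. Testing these at most $n2^K$ candidates lists $\mathsf{MI}(B_i)$ and gives $m^\Sigma_{\mathcal C_\#}$. ∎

**Proof of Lemma 2.** Along any order of $B_i$, the increments of $\mathcal I$ are non-negative and sum to $\mathcal I(B_i)$. So the experiment is well defined. A chosen prefix $X$ has $\mathcal I(X)>0$ and is thus inconsistent. As its facts are consistent, $W(X)\ne\emptyset$. Hence $Y$ is a probability vector.

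A uniform order has $X$ as a prefix ending in $\alpha$ with probability $(|X|-1)!\,(|B_i|-|X|)!/|B_i|!$. The triple $(i,X,\alpha)$ is chosen with this probability multiplied by $\Delta_\alpha(X)/\sum_j\mathcal I(B_j)$. Summing $Y_r$ with these weights gives $\sigma(r)$. ∎

**Proof of Proposition 4.** Fix $k$. Let $Y'=0$ if $\alpha$ is a fact and $|W(X)|>k$, and let $Y'=Y$ otherwise. Then $0\le Y_r-Y'_r\le1/(k+1)$ for all $r$, and $\|Y'\|_2\le1$. By Proposition 2, sampling $Y'$ takes time $2^{\gamma k}$ times a polynomial.

Put $\delta=\varepsilon^2/4$, and let $Z$ be the mean of $T=\lceil4/\delta^2\rceil$ independent samples. Then $\mathbb E\|Z-\mathbb EY'\|_2^2\le1/T$. By Markov's inequality and Lemma 2, with probability at least $3/4$,

$$-\delta\le\sigma(r)-Z_r\le\frac1{k+1}+\delta\qquad\text{for all } r.$$

Errors in the calls to Proposition 2, and in simulating rational probabilities with coin flips, can be kept below $1/12$ in total at polynomial cost.

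For Estimation, take $k=\lceil1/(2\varepsilon)\rceil$ and return $Z_r+1/(2k+2)$. The error is at most $\varepsilon/(1+2\varepsilon)+\delta\le\varepsilon$.

For Ranking, take $k=\lceil1/\varepsilon\rceil$ and sort by decreasing $Z_r$. If $Z_r\ge Z_{r'}$, then $\sigma(r')-\sigma(r)\le\varepsilon/(1+\varepsilon)+2\delta\le\varepsilon$. The first rule solves Selection. ∎

**Proof of Lemma 3.** (a) By (2), the further rules lie in no refutation. The possible conflict atoms are thus $x_1,\dots,x_v$ and $o$. The only refutation with conflict atom $x_i$ is $\{x_i,g_i,d_1,\dots,d_P\}$.

Let $M$ have conflict atom $o$. By (1), some assignment $x$ satisfies all heads of $M$ over the input atoms. By induction on $j$, any row rule of $z_j$ in $M$ is the one used on $x$: its body literals are heads of $M$, so they describe the true arguments. The set $M$ contains exactly one output rule, and therefore a row rule of $z_t$ with a result other than $*$. So $x$ is accepted. Every earlier register feeds a later one, so by (2) $M$ contains a row rule of every register. Its non-guard rules therefore form $\mathrm{Run}(x)$.

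Conversely, let $x$ be accepted. Take $\mathrm{Run}(x)$, the fact $o$ and the padding facts. Add the fact $x_i$ for each true input and the guard $g_i$ for each false one. This set is inconsistent, and $o$ is its only possible conflict atom. By the preceding paragraph, any refutation in it has $t+1$ non-guard rules and so contains $\mathrm{Run}(x)$.

(b) Every refutation contains a guard or a row rule, and hence all padding facts. Apply Lemma 2 to the single case $B$. With probability at least $1-\eta$, the order ends in a padding fact. Then every proper prefix is consistent, so $X=B$ and $Y=u_B$. In all other outcomes, $|Y_r-u_B(r)|\le1$. ∎

**Proof of Theorem 1.** The upper bound follows from Proposition 4, since polynomial factors in $1/\varepsilon$ do not change the exponent.

For the lower bound, turn a circuit with $v$ inputs into a program with one register per gate. Pass the circuit's output through a chain of $v^2$ copying registers. Add a final register with value $1$ if that output is true and $*$ otherwise. Take the single case $B_Q$, padded for $\eta=1/v^2$. It has polynomial size.

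If the circuit is unsatisfiable, then $|W(B_Q)|=v$, and Lemma 3 gives $\sigma(g_1)\ge1/v-1/v^2$. If it is satisfiable, then $|W(B_Q)|>v^2$ and $\sigma(g_1)\le2/v^2$. These bounds differ by $(v-3)/v^2$. So Estimation with

$$\varepsilon=\frac{v-4}{2v^2},\qquad \frac1\varepsilon=2v+O(1),$$

decides satisfiability. A running time of $2^{\gamma/\varepsilon}$ times a polynomial therefore implies $s\le2\gamma$. A running time polynomial in the input length and $1/\varepsilon$ implies $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

**Proof of Theorem 2.** The upper bound follows from Proposition 4. As Ranking solves Selection, it suffices to prove the lower bound for Selection. Suppose that Selection takes time $2^{\gamma/\varepsilon}$ times a polynomial. Let $D$ be a circuit with $v$ inputs and at most $v^{4/3}$ gates.

*Isolation.* We use the Valiant–Vazirani lemma [11] in the following form [1, Section 17.4]. Choose $h$ uniformly from $\{2,\dots,v+1\}$, and choose a uniformly random affine map $H:\mathbb F_2^v\to\mathbb F_2^h$. For every non-empty set $E\subseteq\mathbb F_2^v$, with probability at least $1/(8v)$ exactly one $x\in E$ has $H(x)=0$.

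*A program with few registers.* For each $i\le v$ we build a program $Q_i$ that accepts $x$ if and only if $D(x)=1$ and $H(x)=0$, and that then outputs $x_i$.

Put $b=\lceil v^{9/10}\rceil$. List the inputs and gates of $D$ in topological order, and cut the list into $q=O(v^{13/30})$ blocks of at most $b$ nodes. For each block $j$, a register $y_j$ holds the values of its nodes. Block $j$ reads at most $2b$ values from earlier blocks. For $\ell<j$, a register $y_{j,\ell}$ holds those of them that lie in blocks $1,\dots,\ell$. Then $y_{j,\ell}$ is a function of $y_{j,\ell-1}$ and $y_\ell$, and $y_j$ is a function of $y_{j,j-1}$ and the inputs in block $j$. Arguments $y_{j,0}$ are omitted. This uses $O(q^2)=O(v^{13/15})$ registers.

Cut the output of $H$ into $O(v^{1/10})$ groups of at most $b$ bits. Compute each group as a running sum, reading $b$ inputs at a time. This uses $O(v^{1/5})$ registers. Another $O(v^{1/10})$ registers check in turn that all groups are zero. The last register combines this result with the output of $D$ and with $x_i$.

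Thus $Q_i$ has $t=o(v)$ registers, each with $O(b)$ bits of arguments. Its tables can be written down in time $2^{o(v)}$.

*The sequence of cases.* Take $v$ copies of $B_{Q_i}$, renaming all atoms apart except $o$, $[z_t=0]$ and $[z_t=1]$. Let $R$ be the union of their rules. The copies have only the rules $e_0,e_1$ in common. Case $j$ consists of $R$ and the facts of copy $j$. Put $L=v+t+1$ and pad every case for $\eta=1/(vL)$. The whole instance has size $2^{o(v)}$.

In case $j$, nothing produces the padding atoms of the other copies, so Lemma 3 applies. The cases are renamings of one another and have equal $\mathcal I$-values. Hence $\sigma$ is the average of the shares in the individual cases.

Suppose that exactly one assignment $x^*$ is accepted, and let $\beta=x_i^*$. Then every case has exactly $L$ non-free rules. The rule $e_\beta$ is non-free in all cases, and every other rule is non-free in at most one. Therefore

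$$\sigma(e_\beta)\ge\frac1L-\eta,\qquad \sigma(r)\le\frac1{vL}+\eta\quad(r\ne e_\beta).$$

The gap is at least $(1-3/v)/L$. For $\varepsilon=(1-4/v)/L$, the only correct answer to Selection is thus $e_\beta$. Moreover, $1/\varepsilon=v+o(v)$.

*Deciding satisfiability.* For each $i$, run Selection $O(\log v)$ times and take the majority answer. If isolation succeeded, this recovers $x^*$ with probability at least $2/3$. Accept only if an assignment is obtained and it satisfies $D$. Repeating with $O(v)$ independent choices of $H$ decides satisfiability in time $2^{\gamma v+o(v)}$. Hence $s'\le\gamma$. ∎

**Proof of Proposition 5.** Applying Proposition 2 to each case, with error probability at most $1/(3N)$, shows that the exponent is at most $s$.

Conversely, take the case $B_Q$ from the proof of Theorem 1. The rule $e_1$ is non-free if and only if the circuit is satisfiable, and $K=v$ if it is not. Run a $2^{\gamma K}\mathrm{poly}(n)$ algorithm for the time allowed when $K=v$. Answer "unsatisfiable" if and only if it finishes and assigns $0$ to $e_1$. This is correct with probability at least $2/3$, so $s\le\gamma$.

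For the second claim, put $k=\lceil v/(2C)\rceil$ and keep only the guards $g_1,\dots,g_k$. Create one case for each of the $N=2^{v-k}$ assignments to $x_{k+1},\dots,x_v$, with the corresponding literals in place of those facts. The proof of Lemma 3(a) applies to each case, restricted to the assignments that extend its fixed inputs. So both baseline values of $e_1$ are positive if and only if the circuit is satisfiable, and $K=k$ if it is not. The same time-out argument decides satisfiability in time

$$\big(2^{v-(1-\gamma)k}+2^{v/2+C}\big)\,\mathrm{poly}(n),$$

which includes constructing the cases. This implies $s<1$. ∎

**Proof of Proposition 6.** Take the program from the proof of Theorem 1. Add $v$ extra inputs, and let $v$ of the copying registers each read one of them and ignore it. If the circuit is unsatisfiable, Lemma 3(a) gives $\mathcal I_{\mathsf{MI}}(B_Q)=2v$. Otherwise $\mathcal I_{\mathsf{MI}}(B_Q)\ge2^v$, since different values of the extra inputs give different runs.

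Add a shared rule $r:p\to p'$ over fresh atoms, and add $v^2$ cases with the facts $\{p,\neg p'\}$. In each new case the only minimal inconsistent subset is $\{p,\neg p',r\}$, so $S^*_r=1$. In the original case $r$ lies in no minimal inconsistent subset, so $S^*_r=0$.

Thus $\sigma(r)=v^2/(v^2+2v)$ if the circuit is unsatisfiable, and $\sigma(r)\le v^2/2^v$ otherwise. These values tend to $1$ and $0$, so any fixed accuracy $\varepsilon<1/2$ distinguishes them for large $v$. ∎
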